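# *Research Note*

Claude

*Autonomous unpublished manuscript*

# A Smallest Counterexample to $d$-Separation in Causal Graphs with Feedback

## Abstract

Neal (2000) showed that $d$-separation need not imply conditional independence in a discrete causal network with feedback, even when the disturbances determine the variables uniquely. I give a simpler proof, using five binary variables and one random bit. Nothing is conditioned on: two variables with no common ancestor are simply equal. I also show that no counterexample has fewer variables or fewer arrows.

&nbsp;

In a causal network without directed cycles, two variables with no common ancestor are independent, since they are computed from separate sources of randomness. (Each node counts as one of its own ancestors.) This is the most elementary case of the $d$-separation criterion, which reads conditional independence from the graph alone (Pearl, 1988).

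Pearl and Dechter (1996) studied this criterion in networks where cycles are permitted. Such a network has variables $X_1,\ldots,X_n$, each with finitely many values, and independent disturbances $U_1,\ldots,U_n$. These are related by equations

$$X_i = f_i(X_{\mathrm{pa}(i)},\,U_i), \qquad i=1,\ldots,n,$$

where the set of parents, $\mathrm{pa}(i)$, does not contain $i$. The graph has an arrow into each variable from each of its parents. The equations must have exactly one solution for every setting of the disturbances. This *uniqueness condition* gives the $X_i$ a joint distribution.

For disjoint sets of nodes $A$, $B$, and $C$, the criterion can be stated as follows (Lauritzen, Dawid, Larsen, & Leimer, 1990):

1) Let $W$ be the set of ancestors of the nodes in $A\cup B\cup C$.

2) Form an undirected graph on $W$, in which two nodes are adjacent if one is a parent of the other, or if they have a common child in $W$.

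3) Say that $C$ $d$-separates $A$ from $B$ if this graph has no path from $A$ to $B$ that avoids $C$.

Theorem 2 of Pearl and Dechter asserts that $A$ and $B$ are then conditionally independent given $C$. Neal (2000) refuted this, proving that *there is a network of binary variables, satisfying the uniqueness condition, in which $d$-separation holds but conditional independence fails.*

Figure 1 gives a shorter route to Neal's result.

$$
\begin{array}{ccccccc}
X_1 & \longrightarrow & X_4 & \longleftarrow & X_2 & \rightleftarrows & X_3\\
 & & \downarrow\uparrow & & & & \\
 & & X_5 & & & &
\end{array}
\qquad\qquad
\begin{aligned}
X_1 &= U_1\\
X_2 &= X_3\\
X_3 &= X_2\\
X_4 &= (X_1+X_2)(X_5+1)\\
X_5 &= X_4
\end{aligned}
$$

Figure 1: The counterexample. Values are 0 or 1, arithmetic is modulo 2, and $U_1$ is a fair coin flip. The other disturbances are unused.

The last two equations cannot hold with $X_4=X_5=1$, since the product would then be 0. With $X_4=X_5=0$, they hold exactly when $X_1=X_2$. The five equations are therefore equivalent to

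$$X_1=X_2=X_3=U_1, \qquad X_4=X_5=0,$$

so the uniqueness condition is satisfied. Now take $A=\{X_1\}$, $B=\{X_2\}$, and $C$ empty. Then $W=\{X_1,X_2,X_3\}$, and $X_1$ is isolated in the graph of step (2). Hence $X_1$ and $X_2$ are $d$-separated. But they are the same fair coin flip, so they are not independent. This completes the proof.[^1]

The two cycles have different jobs. The first leaves the value of $X_2$ open, and the second is contradictory unless that value matches $X_1$. This device is Neal's. He uses it, in a network of seven variables (six, if an optional one is dropped), to make a variable in the first cycle equal the sum of two outside coin flips. He then conditions on this variable to make the two flips dependent. The simplification comes from noticing that a variable in the first cycle is *itself* $d$-separated from an outside coin flip, so it is enough to make it a copy of one. The second flip, the three-variable parity constraint, and the argument about conditional distributions are then all unnecessary.

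The rest of this note is not needed for the proof above. It shows that both cycles are unavoidable, and that the example cannot be made smaller. I will use the following fact, a case of the corrected form of Pearl and Dechter's theorem due to Forré and Mooij (2017):

> $(*)$ Suppose that $C$ $d$-separates $A$ from $B$, and that the equations for the variables in $W$, taken by themselves, have only one solution for each setting of the disturbances. Then $A$ and $B$ are conditionally independent given $C$.

To see this, note that $W$ contains the parents of all its members, so these equations involve no variable outside $W$. Since their solution is unique, $X_W=x$ exactly when $x$ satisfies them. Independence of the disturbances then gives

$$P(X_W=x)\;=\;\prod_{i\in W}P\big(f_i(x_{\mathrm{pa}(i)},U_i)=x_i\big).$$

In the graph of step (2), let $A'$ consist of the nodes reachable from $A$ while avoiding $C$, and let $B'=W\setminus(A'\cup C)$. Then $A\subseteq A'$, $B\subseteq B'$, and no edge joins $A'$ to $B'$. A node and its parents are pairwise adjacent, so no factor involves both $A'$ and $B'$. The product thus has the form $g(x_{A'},x_C)\,h(x_{B'},x_C)$. This makes $A'$ and $B'$, and hence $A$ and $B$, conditionally independent given $C$.

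Now consider any counterexample to Pearl and Dechter's claim. By $(*)$, the equations for $W$ have two different solutions for some setting of the disturbances. There must then be a directed cycle inside $W$, since otherwise these equations would fix the variables one at a time, parents before children. There must also be a directed cycle entirely outside $W$. Otherwise each of the two solutions could be extended to the remaining variables, again parents before children, in violation of the uniqueness condition.

No node is its own parent, so the second cycle requires at least two nodes outside $W$. The set $W$ contains a node of $A$ and a node of $B$ with no arrow between them, so the first cycle requires at least one further node inside $W$. *Every counterexample therefore has at least five variables.*

To count arrows, we may assume that the graph is connected when directions are ignored. Indeed, its connected components are independent networks, each inheriting the uniqueness condition and the $d$-separation, so conditional independence can fail only if it fails in one of them. Deleting one arrow from each of the two disjoint cycles leaves a connected graph on at least five nodes, which must still have at least four arrows. *Every counterexample therefore has at least six arrows.* Figure 1 attains both bounds, which hold whatever finite sets of values are allowed.

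Fact $(*)$ also justifies the remedy that Neal reports as a suggestion of Pearl's. Suppose there is a scheme for repeatedly recomputing the variables from their equations that reaches the unique solution, for all disturbances and all starting values. Start it at any solution of the equations for $W$, with arbitrary values elsewhere. No update ever changes a variable in $W$, so the starting values on $W$ must be those of the overall solution. The equations for $W$ thus have only one solution, and $d$-separation implies conditional independence. No such scheme exists for Figure 1, since if we start with $X_2=X_3\neq U_1$, these two variables never move.

Neal's is the simplest previous counterexample that I know of. Ferradini, Gitton, and Vilasini (2025) discuss a failure of $d$-separation on a simpler graph, but that network does not satisfy the uniqueness condition, and they turn to Neal's for one that does. Bongers, Forré, Peters, and Mooij (2021) give a related example, showing that unique solvability need not pass to ancestral subsets. As I recall it, it too has a downstream equation that forces an undetermined variable to copy another. It uses real variables that are their own parents, however, and so lies outside Pearl and Dechter's framework. Within that framework, their theorem is true for networks of up to four variables, and with five it fails even for two variables that have no common ancestor.

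[^1]: The failure does not depend on $C$ being empty. Add a second fair coin flip $X_0=U_0$, and change the first cycle to $X_2=X_3+X_0$ and $X_3=X_2+X_0$. The same argument gives a unique solution, now with $X_2=X_1$ and $X_3=X_0+X_1$. The independent variables $X_0$ and $X_1$ are $d$-separated by $X_3$, yet given $X_3$, each is a fair coin flip that determines the other. Nor does the failure depend on some disturbances being unused. Splitting states as Neal does, one can replace $X_i$ by the pair $(X_i,U_i)$ for $i=2,\ldots,5$, with each $U_i$ a fair coin flip, and let children read only the first coordinate.
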